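\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\spr}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\B}{\mathcal B}
\newcommand{\E}{\mathcal E}
\newcommand{\DD}{\mathsf D}
\newcommand{\bl}{\mathfrak b}
\newcommand{\xD}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\eps}{\varepsilon}

\title{Divergence and Stabilization of Gradient Methods for Nonlinear Ill-Posed Problems with a Hidden Convex Residual Functional}
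\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many nonlinear inverse problems consist of a well-posed nonlinear map followed by an ill-posed linear observation. Their residual functional is convex after a change of coordinates, and Newton-type methods are known to regularize them. We show that Landweber iteration and Nesterov's method (with $\alpha>3$) in general do not. For each method we construct an analytic, injective operator of this form for which the iterates tend to infinity, with exact data and initial guesses arbitrarily close to the solution. We then find the weakest order at which a Tikhonov term repairs Nesterov's method. No weight $o(k^{-2})$ does so for all such problems. The weight $\beta(k+\alpha-1)^{-2}$, with any $\beta>0$, gives a locally and strongly convergent regularization method, provided that the operator and the coordinate change have Lipschitz derivatives. The method does not use the coordinate change. For large enough $\alpha$ and $\beta$, a discrepancy principle with memory attains the error $O(\sqrt{\varphi(\delta)})$ in $O(\sqrt{\varphi(\delta)}/\delta)$ steps under a variational source condition with any concave index function $\varphi$.

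\medskip
\noindent\textbf{AMS:} 65J15, 65J20, 65J22
\end{abstract}

\section{Introduction}

Let $F:\mathcal D(F)\subset\X\to\Y$ be a differentiable operator between real Hilbert spaces. We want to solve the ill-posed equation
\begin{equation}\label{eq}
F(x)=y
\end{equation}
from data $\yd$ with $\norm{y-\yd}\le\delta$. The simplest iterative approach is \emph{Landweber iteration}, that is, gradient descent for the residual functional:
\begin{equation}\label{LW}
x_{k+1}^\delta=x_k^\delta-\omega\nabla\Phi^\delta(x_k^\delta)\,,\qquad
\Phi^\delta(x):=\tfrac12\norm{F(x)-\yd}^2\,.
\end{equation}
Its classical theory \cite{HNS,KNS} rests on the tangential cone condition
\begin{equation}\label{TCC}
\norm{F(x)-F(\tilde x)-F'(x)(x-\tilde x)}\le\eta\norm{F(x)-F(\tilde x)}\,,\qquad \eta<\tfrac12\,.
\end{equation}
Local convexity of the residual functional is an alternative which gives weak convergence \cite{Kin17}.

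A much faster method is \emph{Nesterov's scheme} \cite{Nes}, which takes the gradient step from an extrapolated point. Its convergence rates for linear problems are known \cite{Neu,Kin21}. For nonlinear problems, Hubmer and Ramlau \cite{HR} combined it with a projection onto a ball. Assuming a locally convex residual functional, they proved weak subsequential convergence with $O(\delta^{-1})$ iterations.

Both convexity and \eqref{TCC} can be destroyed by a smooth change of the unknown (Example~\ref{ex_ham}). This matters, because many forward operators have the form
\begin{equation}\label{Kc}
F=K\circ c\,,\qquad K\text{ bounded and linear}\,,\quad c\text{ a local diffeomorphism}\,.
\end{equation}
Typically, $c$ comes from a parameter-to-state map and $K$ describes a partial or blurred observation. Then $\Phi^\delta\circ c^{-1}$ is convex for all data, whatever $K$ is. In optimization, this property is called \emph{hidden convexity} \cite{FHH}. In regularization theory, \eqref{Kc} is a form of \emph{range invariance}, the main alternative to conditions of tangential cone type. It yields convergence and rates for variational and Newton-type methods \cite{DES,Kal22,Kal24}. To our knowledge, it has not been decided whether it suffices for gradient methods.

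We answer this question by studying the iteration
\begin{equation}\label{it}
\begin{split}
z_k^\delta&=x_k^\delta+\tfrac{k-1}{k+\alpha-1}(x_k^\delta-x_{k-1}^\delta)\,,\\
x_{k+1}^\delta&=z_k^\delta+\omega F'(z_k^\delta)^*(\yd-F(z_k^\delta))-\eps_k(z_k^\delta-x_0)\,,\\
x_0^\delta&=x_{-1}^\delta=x_0\,,
\end{split}
\end{equation}
with $\alpha>3$. For $\eps_k=0$ this is Nesterov's method. The last term is the one in Scherzer's modified Landweber iteration \cite{Sch}. Our results are as follows.
\begin{itemize}
\item Under \eqref{Kc}, neither Landweber iteration nor Nesterov's method needs to be locally convergent. The iterates can tend to infinity for exact data, analytic $c$, and injective $K$ of arbitrarily small norm, so that no stopping rule helps. The projection of \cite{HR} does not restore strong convergence, and neither do weights $\eps_k=o(k^{-2})$ (Theorem~\ref{thm_div}). With the usual step size $\omega=\norm{F'(\xD)}^{-2}$ and $\eps_k=0$, divergence can occur even if the solution $\xD$ satisfies source conditions of every order (Corollary~\ref{cor_source}).
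\item With $\eps_k=\beta(k+\alpha-1)^{-2}$ and any $\beta>0$, method \eqref{it} is a regularization method which converges strongly to the $x_0$-minimum-norm solution and stops after $o(\delta^{-1})$ steps. This requires hidden convexity for all data near $y$, Lipschitz derivatives, the usual step size bound and a good initial guess (Theorem~\ref{thm_reg}).
\item If moreover $\alpha>7$ and $\beta>8(\alpha-1)$, it attains the rate that Tikhonov regularization has under a variational source condition (Theorem~\ref{thm_rate}). For \eqref{Kc} and H\"older source conditions with $0<\mu\le\frac12$, this is the optimal order $\delta^{2\mu/(2\mu+1)}$, reached in $O(\delta^{-1/(2\mu+1)})$ steps.
\end{itemize}

The convergence proof builds on the energy functionals of \cite{SBC,AP}. We replace the error $x-\xD$ in them by a vector field, as is done with the Riemannian logarithm in \cite{AOBL}. There the algorithm uses the geometry, whereas \eqref{it} never evaluates $c$. Vanishing Tikhonov terms in accelerated methods for convex functionals are studied, for example, in \cite{ACR,KL}.

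The divergence differs from the known failure of strong convergence for convex functionals \cite{Bai,Weak}, where the iterates stay bounded and converge weakly. The closest result we know is in online learning, where a reparametrization and an adversarial \emph{sequence} of losses cause linear regret \cite{BKPPV}. Our functional is fixed. Its singular values switch on one after another, and the unboundedness of the triangular truncation \cite{KP} turns this ordering into a drift.

\section{Convergence Analysis I}\label{sec_I}

This section establishes the regularization property of \eqref{it}. We usually omit the superscript $\delta$ on the iterates, and we write $\B_\rho(x)$ for closed balls and
\[
t_k:=k+\alpha-2\,,\qquad a:=\alpha-1\,,\qquad r_k:=\norm{F(x_k)-\yd}\,,\qquad \psi(x):=\tfrac12\norm{x-x_0}^2\,.
\]

\begin{assumption}\label{ass}
Let $\mathcal U\subset\mathcal D(F)$ be an open neighbourhood of a solution $x_*$ of \eqref{eq}.
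\begin{enumerate}
\item $F$ is Fr\'echet differentiable on $\mathcal U$, and $F'$ is Lipschitz continuous with constant $L$.
\item There is a $C^1$ diffeomorphism $c$, with Lipschitz derivative, from $\mathcal U$ onto a convex open subset of a Hilbert space, such that $\Phi^\delta\circ c^{-1}$ is convex for all $\yd$ in a neighbourhood of $y$.
\item The parameters satisfy $\alpha>3$, $\omega>0$, $\omega\norm{F'(x_*)}^2<1$ and $\eps_k=\beta/t_{k+1}^2$ with $\beta>0$.
\end{enumerate}
\end{assumption}

Multiplying $F$, $y$, $\yd$ and $\delta$ by $\sqrt\omega$, we take $\omega=1$ in all proofs. Composing $c$ with $c'(x_*)^{-1}$, we take $c'(x_*)=I$. Let $M$ be the Lipschitz constant of $c'$, and fix $\ell$ with $\norm{F'(x_*)}^2<\ell<1$.

By Polyak's convexity principle \cite{Pol}, a map between Hilbert spaces whose derivative is Lipschitz near a point, and surjective at it, sends all sufficiently small closed balls around that point to convex sets. Hence, for all small $\rho$, the ball $\B:=\B_\rho(x_*)\subset\mathcal U$ has these properties: $c(\B)$ is convex, $14M\rho\le\frac14$, $\norm{F'}\le1$ on $\B$, and $\nabla\Phi^\delta$ is $\ell$-Lipschitz on $\B$ for small $\delta$. We only consider such $\rho$, and $\delta$ so small that this and item 2 apply.

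The role of $x-u$ in convex analysis is now played by
\[
V_u(x):=c'(x)^{-1}(c(x)-c(u))\,.
\]

\begin{lemma}\label{lem_V}
Under Assumption~\ref{ass}, all $x_0,x,\tilde x,u\in\B$ satisfy
\begin{align}
\norm{V_u(x)-V_u(\tilde x)-(x-\tilde x)}&\le14M\rho\norm{x-\tilde x}\,,\label{V1}\\
\spr{\nabla\Phi^\delta(x),V_u(x)}&\ge\Phi^\delta(x)-\Phi^\delta(u)\,,\label{V2}\\
\spr{x-x_0,V_u(x)}&\ge\psi(x)-\psi(u)+\tfrac14\norm{x-u}^2\,.\label{V3}
\end{align}
In particular, $\frac12\norm{x-u}^2\le\norm{V_u(x)}^2\le2\norm{x-u}^2$.
\end{lemma}
\begin{proof}
On $\B$ we have $\norm{c'}\le\frac32$ and $\norm{(c')^{-1}}\le2$. Taylor's formula gives
\begin{equation}\label{taylor}
\norm{V_u(x)-(x-u)}\le M\norm{x-u}^2\,.
\end{equation}
The vector in \eqref{V1} is the sum of $V_{\tilde x}(x)-(x-\tilde x)$ and $(c'(x)^{-1}-c'(\tilde x)^{-1})(c(\tilde x)-c(u))$. Their norms are at most $2M\rho\norm{x-\tilde x}$ and $12M\rho\norm{x-\tilde x}$. Next, \eqref{V2} is the gradient inequality for $\Phi^\delta\circ c^{-1}$. Inequality \eqref{V3} follows from $\spr{x-x_0,x-u}=\psi(x)-\psi(u)+\frac12\norm{x-u}^2$, from \eqref{taylor} and from $2M\rho\le\frac14$. The last claim is \eqref{V1} with $\tilde x=u$.
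\end{proof}

\begin{lemma}\label{lem_min}
Let Assumption~\ref{ass} hold and $x_0\in\B_{\rho/2}(x_*)$. Then \eqref{eq} has a unique $x_0$-minimum-norm solution $\xD$. For every $\eta>0$ there is $w\ge0$ such that
\begin{equation}\label{major}
\psi(\xD)-\psi(x)\le\eta+w\norm{F(x)-y}\,,\qquad\forall\,x\in\B\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigma_s:=\{x\in\B:\norm{F(x)-y}\le s\}$ and $m(s):=\inf_{\Sigma_s}\psi$. For $u,\tilde u\in\Sigma_s$, the point $\bar x:=c^{-1}(\frac12c(u)+\frac12c(\tilde u))$ lies in $\Sigma_s$, and $V_u(\bar x)+V_{\tilde u}(\bar x)=0$. Adding the two corresponding instances of \eqref{V3} gives
\begin{equation}\label{mid}
\tfrac18\norm{u-\tilde u}^2\le\psi(u)+\psi(\tilde u)-2m(s)\,.
\end{equation}
The function $m$ is monotone and bounded by $m(0)$. By \eqref{mid}, points $u_n\in\Sigma_{1/n}$ with $\psi(u_n)\le m(1/n)+1/n$ form a Cauchy sequence. Its limit $\xD$ lies in $\Sigma_0$, so $\psi(\xD)=\lim_{s\downarrow0}m(s)=m(0)$. By \eqref{mid}, it is the only minimizer in $\Sigma_0$. Solutions outside $\B$ are farther from $x_0$ than $x_*$ is. Finally, choose $s>0$ with $m(s)\ge m(0)-\eta$ and put $w:=\psi(\xD)/s$.
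\end{proof}

We state the energy inequality for a general vector field $V$ and for $\beta\ge0$, since Section~\ref{sec_div} needs it as well.

\begin{definition}\label{def_E}
Fix $0<\kappa<(\alpha-3)/2$ and $0<\gamma<\min\{1,\alpha-3-2\kappa\}$. Put $\lambda:=2+\kappa+\gamma$ and $\xi:=\lambda(a-\kappa)$, as well as
\[
f:=\Phi^\delta-\tfrac12\delta^2\,,\qquad D:=\psi-\psi(\xD)\,,\qquad\Theta_k:=f+\eps_kD\,.
\]
With $p_k:=t_k(x_k-x_{k-1})$, $V_k:=V(x_k)$ and $\Gamma_k:=t_k^2f(x_k)+\beta D(x_k)$, the energy is
\begin{equation}\label{energy}
\E_k:=\Big(1+\frac\lambda{t_k}\Big)\Gamma_k+\tfrac12\norm{p_k}^2+\lambda\spr{p_k,V_k}+\tfrac\xi2\norm{V_k}^2\,.
\end{equation}
\end{definition}

Since $a-\kappa>\lambda$, we have $\xi>\lambda^2$. Thus the last three terms are a positive definite form in $(p_k,V_k)$.

\begin{lemma}\label{lem_E}
There are $\theta\in(0,1)$ and $k_0\ge1$, depending only on $\alpha,\beta,\kappa,\gamma,\ell$, with the following property. Let $U$ be a convex set on which $F'$, $\nabla\Phi^\delta$ and $V$ are Lipschitz with constants $L$, $\ell<1$ and $1+\theta$, and on which
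\begin{equation}\label{H1}
|\spr{V(x),V(\tilde x)-V(x)-(\tilde x-x)}|\le\theta\norm{V(x)}\norm{\tilde x-x}\,.
\end{equation}
Suppose that $k\ge k_0$, that $x_k,z_k,x_{k+1}\in U$, and that
\begin{equation}\label{H2}
Lt_k\norm{F(z_k)-\yd}\le\theta\,,\qquad
\spr{\nabla\Theta_k(z_k),V(z_k)}\ge\Theta_k(z_k)+\tfrac{\eps_k}8\norm{V(z_k)}^2\,.
\end{equation}
Then, with numbers $\gamma_k\in[\gamma/2,\gamma]$ and $\varpi_k\in[1,3]$,
\begin{equation}\label{Eineq}
t_k(\E_{k+1}-\E_k)+\kappa\E_k\le-\gamma_kt_k^2f(x_k)-\varpi_k\beta D(x_k)+\tfrac\lambda8(4\kappa a-\beta)\norm{V_k}^2\,.
\end{equation}
\end{lemma}
\begin{proof}
Write $t:=t_k$, $g:=(t+1)\nabla\Theta_k(z_k)$ and $N:=\norm{p_k}+\norm{V_k}$. The iteration reads
\begin{equation}\label{rec}
z_k-x_k=\frac{(1-a/t)p_k}{t+1}\,,\qquad x_{k+1}-z_k=-\frac g{t+1}\,,\qquad p_{k+1}=\Big(1-\frac at\Big)p_k-g\,.
\end{equation}
Let $\mathcal R$ denote any term bounded by $Ct^{-1}\big((\theta+t^{-1})N^2+N\norm g+\norm g^2\big)$, where $C$ depends only on the listed parameters.

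For large $k$, the gradient of $\Theta_k$ is $\frac{1+\ell}2$-Lipschitz, and therefore
\begin{equation}\label{desc}
\Theta_k(x_{k+1})\le\Theta_k(z_k)-\big(\tfrac12+\tfrac{1-\ell}4\big)\norm{\nabla\Theta_k(z_k)}^2\,.
\end{equation}
We have $\Phi^\delta(x_k)\ge\Phi^\delta(z_k)+\spr{F(z_k)-\yd,F(x_k)-F(z_k)}$. Taylor's formula for $F$, the convexity of $D$ and the first part of \eqref{H2} then give
\[
\Theta_k(z_k)\le\Theta_k(x_k)+\spr{\nabla\Theta_k(z_k),z_k-x_k}+\tfrac\theta{2t}\norm{z_k-x_k}^2\,.
\]
Add these two inequalities, multiply by $(t+1)^2$, and expand $\norm{p_{k+1}}^2$ by \eqref{rec}. The inner products cancel, and
\begin{equation}\label{A}
\Gamma_{k+1}+\tfrac12\norm{p_{k+1}}^2\le\Gamma_k+\big(\tfrac12-\tfrac at\big)\norm{p_k}^2+(2t+1)f(x_k)-\tfrac{1-\ell}4\norm g^2+\mathcal R\,.
\end{equation}

Next, \eqref{rec} and the Lipschitz bound for $V$ give
\[
\big(1-\tfrac at\big)\spr{p_k,V_{k+1}-V_k}\le\tfrac1t\norm{p_k}^2+\mathcal R\,,\qquad
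\spr{g,V_{k+1}}=\spr{g,V(z_k)}+\mathcal R\,.
\]
By \eqref{H2} and \eqref{desc}, $(t+1)\spr{g,V(z_k)}\ge\Gamma_{k+1}+\frac\beta8\norm{V(z_k)}^2$. Since $\norm{V(z_k)-V_k}\le2\norm{p_k}/t$, we obtain
\begin{equation}\label{Bi}
\spr{p_{k+1},V_{k+1}}+\frac{\Gamma_{k+1}}{t+1}\le\big(1-\tfrac at\big)\spr{p_k,V_k}+\tfrac1t\norm{p_k}^2-\tfrac\beta{8t}\norm{V_k}^2+\mathcal R\,.
\end{equation}
Furthermore, \eqref{H1} and \eqref{rec} imply
\begin{equation}\label{Ci}
\tfrac12\norm{V_{k+1}}^2\le\tfrac12\norm{V_k}^2+\tfrac1t\spr{p_k,V_k}+\mathcal R\,.
\end{equation}

We add \eqref{A}, \eqref{Bi} and \eqref{Ci} with weights $1$, $\lambda$ and $\xi$. In the resulting bound for $t(\E_{k+1}-\E_k)+\kappa\E_k$, the coefficient of $\spr{p_k,V_k}$ is $\xi-\lambda a+\kappa\lambda=0$. What remains is the right-hand side of \eqref{Eineq}, with $\gamma_k=\gamma-(1+\kappa\lambda)/t$ and $\varpi_k=2+\gamma-\kappa\lambda/t$, plus
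\[
-\big(a-\lambda-\tfrac\kappa2\big)\norm{p_k}^2-\tfrac{\lambda\kappa^2}2\norm{V_k}^2-\tfrac{1-\ell}4t\norm g^2+t\mathcal R\,.
\]
For large $t$, Young's inequality bounds the last two terms together by $C(\theta+t^{-1})N^2$. The first two terms absorb this if $\theta$ is small and $k_0$ is large.
\end{proof}

Now fix $\tau>1$. We choose $\kappa\ne2$ and $\gamma$ in Definition~\ref{def_E} such that
\begin{equation}\label{choice}
4\kappa a\le\beta\,,\qquad \tau_1^2:=\frac{1+2\gamma}{1-\gamma}<\tau^2\,,
\end{equation}
and then $\rho$ such that $14M\rho\le\theta$. We put $V:=V_{\xD}$, $d:=\norm{x_0-\xD}$ and $\kappa':=\min\{\kappa,2\}$.

\begin{proposition}\label{prop}
Under Assumption~\ref{ass} there are $\rho_0,b,C>0$ with the following property. Let $\norm{x_0-x_*}\le\rho_0$ and $0\le\delta\le d$, and let $\eta,w\ge0$ satisfy \eqref{major}. Then, as long as $t_k\delta\le\rho_0$, the iterates are well defined, lie in $\B$, and satisfy
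\begin{equation}\label{P}
t_k^2r_k^2+b\big(\norm{p_k}^2+\norm{x_k-\xD}^2\big)\le\tau_1^2t_k^2\delta^2+C\big(\eta+w\delta+(d^2+w^2)t_k^{-\kappa'}\big)\,.
\end{equation}
\end{proposition}
\begin{proof}
No constant below depends on $\rho_0$. Note that $d\le\rho_0$ and $\norm{\xD-x_*}\le2\rho_0$. Enlarge $k_0$ so that $\lambda/t_k\le\gamma$ and $t_{k+1}^\kappa\le2t_k^\kappa$ for $k\ge k_0$. If $z_k\in\B$, then
\begin{equation}\label{crude}
\norm{x_{k+1}-z_k}\le C(\norm{z_k-\xD}+d)\,.
\end{equation}
So, for small $\rho_0$, the iterates up to index $k_0$ lie in $\B$ and within distance $Cd$ of $\xD$. This gives \eqref{P} for $k\le k_0$, and $\E_{k_0}\le Cd^2$.

By Lemma~\ref{lem_V} and $\Phi^\delta(\xD)\le\frac12\delta^2$, all requirements on $V$ in Lemma~\ref{lem_E} hold with $U=\B$. Let $k\ge k_0$, and suppose inductively that its remaining hypotheses hold for the indices $k_0\le j<k$. With $D_j^-:=\max\{-D(x_j),0\}$, \eqref{Eineq} and \eqref{choice} give
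\[
\E_{j+1}\le\Big(1-\frac\kappa{t_j}\Big)\E_j+\frac1{t_j}\Big(\frac\gamma2t_j^2\delta^2+h_j\Big)\,,\qquad
h_j:=\max\Big\{3\beta D_j^--\frac\gamma4t_j^2r_j^2,0\Big\}\,.
\]
Since $0\le1-\kappa/t_j\le(t_j/t_{j+1})^\kappa$, iterating this inequality yields
\begin{equation}\label{upper}
\E_k\le Cd^2t_k^{-\kappa}+\frac\gamma2t_k^2\delta^2+2t_k^{-\kappa}\sum_{j=k_0}^{k-1}t_j^{\kappa-1}h_j\,.
\end{equation}
In the other direction, \eqref{energy} gives, for some $b>0$,
\begin{equation}\label{lower}
\E_k\ge\frac12t_k^2r_k^2-\frac{1+\gamma}2t_k^2\delta^2+b\big(\norm{p_k}^2+\norm{x_k-\xD}^2\big)-2\beta D_k^-\,.
\end{equation}
By \eqref{major}, $D_j^-\le\eta+w(r_j+\delta)$, so $h_j\le C(\eta+w\delta+w^2t_j^{-2})$ for $j\le k$. Also $2\beta D_k^-\le\frac\gamma2t_k^2r_k^2+h_k$. Inserting these bounds into \eqref{upper} and \eqref{lower} proves \eqref{P} for the index $k$.

The pair $(\eta,w)=(d^2/2,0)$ always satisfies \eqref{major}. For this pair, \eqref{P} shows that $t_kr_k+\norm{p_k}+\norm{x_k-\xD}\le C\rho_0$. For small $\rho_0$, we conclude from \eqref{rec} and \eqref{crude} that $z_k,x_{k+1}\in\B$, and that
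\[
Lt_k\norm{F(z_k)-\yd}\le L(t_kr_k+\norm{p_k})\le\theta\,.
\]
This closes the induction.
\end{proof}

The residuals of a momentum method oscillate, and a single small one may be accidental. We therefore use a \emph{discrepancy principle with memory}: $k_*$ is the first index $k$ with
\begin{equation}\label{stop}
\max_{0\le j\le k}\Big(\frac{t_j}{t_k}\Big)^2\norm{F(x_j^\delta)-\yd}\le\tau\delta\,.
\end{equation}
Checking this rule only requires storing the running maximum of $t_j^2r_j$.

\begin{theorem}\label{thm_reg}
Let Assumption~\ref{ass} hold and $\tau>1$. There is $\rho_0>0$ such that the following holds for every $x_0\in\B_{\rho_0}(x_*)$. For exact data, $\norm{x_k-\xD}\to0$ and $\norm{F(x_k)-y}=o(k^{-1})$. For noisy data and small $\delta$, the index $k_*$ in \eqref{stop} is finite, and
\[
k_*=o(\delta^{-1})\,,\qquad\norm{x_{k_*}^\delta-\xD}\to0\qquad\text{as }\delta\to0\,,
\]
uniformly over all $\yd$ with $\norm{y-\yd}\le\delta$.
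\end{theorem}
\begin{proof}
The claims for exact data follow from \eqref{P}, because $\eta>0$ in Lemma~\ref{lem_min} is arbitrary. If $d=0$, then $k_*=0$ and there is nothing to prove. So let $d>0$, which means $F(x_0)\ne y$. By \eqref{P},
\begin{equation}\label{env}
t_j^2r_j\le\tau_1t_j^2\delta+Ct_j\big(\eta+w\delta+(d^2+w^2)t_j^{-\kappa'}\big)^{1/2}\,.
\end{equation}
The right-hand side increases with $j$, since $\kappa'\le2$. Fix $s\in(0,\rho_0]$ and let $k$ be the last index with $t_k\delta\le s$. As $\delta\to0$, the left-hand side of \eqref{stop} is then at most $(\tau_1+C\sqrt\eta/s+o(1))\delta$. Choosing $\eta$ small, we find $k_*\le k$ for small $\delta$. Since $s$ was arbitrary, $k_*\delta\to0$.

The term $j=0$ in \eqref{stop} shows that
\begin{equation}\label{late}
t_{k_*}^{-2}=O(\delta)\,,
\end{equation}
so $k_*\to\infty$. Now \eqref{P} gives $\limsup_{\delta\to0}b\norm{x_{k_*}-\xD}^2\le C\eta$ for every $\eta>0$.
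\end{proof}

\begin{remark}
If $\xD$ is the only solution in $\B$, the ordinary discrepancy principle $r_k\le\tau\delta$ also gives strong convergence. It stops no later than $k_*$. Along a sequence of data for which its stopping index tends to infinity, \eqref{P} applies as above. Along one for which the index is constant, the output converges to an exact-data iterate which solves \eqref{eq}.
\end{remark}

\section{Convergence Analysis II}

For convergence rates, we assume
\begin{equation}\label{VSC}
\psi(\xD)-\psi(x)\le\varphi(\norm{F(x)-y})\,,\qquad\forall\,x\in\B\,,
\end{equation}
where $\varphi:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, and vanishes exactly at $0$. The usual variational source conditions \cite{HKPS,Fle} have an additional multiple of $\norm{x-\xD}^2$ on the left, so they imply \eqref{VSC}. They give the rate $\sqrt{\varphi(\delta)}$ for global minimizers of the Tikhonov functional.

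If $\alpha>7$ and $\beta>8(\alpha-1)$, then $\kappa>2$ is admissible in Definition~\ref{def_E} and \eqref{choice}. In this section, $\B$ and $\rho_0$ correspond to such a choice.

\begin{theorem}\label{thm_rate}
Let Assumption~\ref{ass} hold with $\alpha>7$ and $\beta>8(\alpha-1)$. Let $\tau>1$ and $x_0\in\B_{\rho_0}(x_*)$, and assume \eqref{VSC}. Then the stopping rule \eqref{stop} gives
\[
\norm{x_{k_*}^\delta-\xD}=O\big(\sqrt{\varphi(\delta)}\big)\,,\qquad k_*=O\big(\sqrt{\varphi(\delta)}/\delta\big)\,.
\]
\end{theorem}
\begin{proof}
We may assume $d>0$ and $\delta\le1$. Constants may now depend on $x_0$ and $\varphi$. Put $T:=\sqrt{\varphi(\delta)}/\delta$. By concavity, $\varphi(s)\le\varphi(\delta)(1+s/\delta)$. Hence \eqref{major} holds with $\eta=T^2\delta^2$ and $w=T^2\delta\ge\varphi(1)$. As $\kappa'=2$, \eqref{env} becomes
\[
t_j^2r_j\le\big(\tau_1t_j^2+CTt_j+CT^2\big)\delta\,.
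\]
Since $T\to\infty$ and $T\delta\to0$, it follows that $t_*:=t_{k_*}\le CT$.

The iteration may stop much earlier than this, so we use the memory in \eqref{stop} to bound the error. For $j\le k_*$ we have $r_j+\delta\le(\tau+1)(t_*/t_j)^2\delta$. By \eqref{VSC} and concavity,
\[
h_j\le3\beta D_j^-\le3\beta(\tau+1)(t_*/t_j)^2\varphi(\delta)\,.
\]
Because $\kappa>2$, the last term of \eqref{upper} at $k=k_*$ is $O(\varphi(\delta))$. With \eqref{lower}, this gives
\[
\norm{x_{k_*}-\xD}^2\le C\big(t_*^{-\kappa}+t_*^2\delta^2+\varphi(\delta)\big)\,.
\]
Here $t_*^2\delta^2\le C\varphi(\delta)$, and $t_*^{-\kappa}\le C\delta\le C\varphi(\delta)$ by \eqref{late}.
\end{proof}

\begin{corollary}\label{cor_rate}
In Theorem~\ref{thm_rate}, let $F=K\circ c$ up to an additive constant and put $A:=F'(\xD)$. Then \eqref{VSC} can be replaced by either of the following source conditions.
\begin{enumerate}
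\item If $\xD-x_0$ lies in the range of $(A^*A)^\mu$ with $0<\mu\le\frac12$, then
\[
\norm{x^\delta_{k_*}-\xD}=O\big(\delta^{\frac{2\mu}{2\mu+1}}\big)\,,\qquad k_*=O\big(\delta^{-\frac1{2\mu+1}}\big)\,.
\]
\item If $\xD-x_0$ lies in the range of $(-\log(\omega A^*A))^{-p}$ with $p>0$, then the error is $O(|\log\delta|^{-p})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $x\in\B$, put $W:=V_x(\xD)$ and $s:=\norm{F(x)-y}$. Then $\norm{AW}=s$, and Lemma~\ref{lem_V} gives
\[
\psi(\xD)-\psi(x)\le\spr{\xD-x_0,W}-\tfrac18\norm W^2\,.
\]
In the first case, the interpolation inequality bounds the inner product by $Cs^{2\mu}\norm W^{1-2\mu}$. Maximizing over $\norm W$ gives \eqref{VSC} with $\varphi(s)=Cs^{4\mu/(2\mu+1)}$. In the second case, split the spectrum of $A^*A$ at $s$. For small $s>0$, the inner product is at most $C|\log s|^{-p}\norm W+d\sqrt s$. Since always $\psi(\xD)-\psi(x)\le d^2/2$, we can take $\varphi(s)=C|\log\min\{s,e^{-2p-1}\}|^{-2p}$.
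\end{proof}

These errors are of optimal order already for linear problems. The iteration count in the first case is the square root of the standard count for Landweber iteration \cite{EHN}.

\section{Divergence and Nonlinearity Conditions}\label{sec_div}

We first check that \eqref{Kc} lies outside the classical theory.

\begin{example}\label{ex_ham}
Let $\X$ be the space of $1$-periodic $H^s$ functions, $s>\frac12$, and let $\Y=L^2(0,1)$. Put $F(x):=K(x^2)$, where $K$ is convolution with a smooth periodic kernel of mean one. Squaring is a local diffeomorphism at $x_*=1$, so \eqref{Kc} holds. Take
\[
h(t):=-\tfrac34\epsilon^2+\sqrt2\,\epsilon\cos(2\pi nt)\,,\qquad\epsilon:=n^{-s-1}\,.
\]
As $n\to\infty$, we have $h\to0$ in $\X$, $Kh=-\frac34\epsilon^2+o(\epsilon^2)$ and $K(h^2)=\epsilon^2+o(\epsilon^2)$. At $x=1+h$,
\[
\spr{\nabla\Phi^0(x),x-x_*}=\spr{2Kh+K(h^2),2Kh+2K(h^2)}=-\tfrac14\epsilon^4+o(\epsilon^4)\,.
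\]
Both convexity and \eqref{TCC} would make this quantity nonnegative. Hence both fail in every neighbourhood of $x_*$.
\end{example}

We now show that the conclusions of the classical theory can fail as well. We treat two methods together. The case $m=2$ is \eqref{it} with $\alpha>3$. The case $m=1$ is \eqref{it} with $z_k:=x_k$, which for $\eps_k=0$ is Landweber iteration.

\begin{theorem}\label{thm_div}
Fix one of these methods, a step size $\omega>0$, and weights $0\le\eps_k=o(k^{-m})$. There are a real analytic, norm-preserving diffeomorphism $c$ of $\ell^2$, whose derivatives are bounded on bounded sets, and a compact injective operator $K$ of arbitrarily small norm, such that the following holds for $F=K\circ c$, the exact data $y=0$ and the unique solution $\xD=0$.
\begin{enumerate}
\item[(a)] The iterates are unbounded for all $x_0$ in a dense $G_\delta$ subset of $\ell^2$.
\end{enumerate}
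If $\eps_k=0$ for all $k$, then for a dense set of initial guesses we also have:
\begin{enumerate}
\item[(b)] $\norm{x_k}\to\infty$ and $\inf_k\norm{x_k-\xD}>0$.
\item[(c)] If each step is followed by the projection onto a fixed ball $\B_R(x_0)$ with $R>\norm{x_0}$, the iterates do not converge to $\xD$ in norm.
\end{enumerate}
\end{theorem}

Since $\yd=y$ is admissible for every $\delta$, part (b) excludes convergence under any stopping rule. On the other hand, Theorem~\ref{thm_reg} applies to these operators once $\omega\norm K^2<1$. Thus $k^{-2}$ is the threshold order for the weights in \eqref{it}.

The operator will be a direct sum of finite-dimensional pieces. We first study them in continuous time. Put $\DD x:=\dot x$ if $m=1$, and $\DD x:=\ddot x+\frac\alpha t\dot x$ if $m=2$. The \emph{flow} of a smooth function $\Phi$ is the solution of $\DD x=-\nabla\Phi(x)$, started at rest if $m=2$. Equivalently,
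\begin{equation}\label{volt}
x(t)=x(0)-\int_0^tG(t,s)\nabla\Phi(x(s))\,ds\,,
\end{equation}
where $G=1$ for $m=1$, and $G(t,s)=\frac sa(1-(s/t)^a)$ for $m=2$. The kernel is locally bounded. Picard iteration and Gronwall's lemma therefore give local existence, uniqueness, and continuous dependence on data and parameters. Differentiating \eqref{volt} shows that $\dot x$ depends continuously on them, too.

\begin{definition}
A \emph{block} $\bl=(J,A,v_0)$ consists of a skew-symmetric $n\times n$ matrix $J$ with $\norm J\le1$, an invertible $n\times n$ matrix $A$, and a vector $v_0\in\R^n$. Its flow $x=(\zeta,v)$ is the flow of
\[
\Phi_\bl(\zeta,v):=\tfrac12\norm{Ae^{\zeta J}v}^2\,,\qquad(\zeta,v)\in\R\times\R^n\,,
\]
started at $(0,v_0)$. Its \emph{drift} is $\Omega(\bl):=\lim_{t\to\infty}\zeta(t)$.
\end{definition}

Direct computation gives
\begin{equation}\label{sym}
\partial_\zeta\Phi_\bl=\spr{Jv,\nabla_v\Phi_\bl}\,,\qquad\spr{v,\nabla_v\Phi_\bl}=2\Phi_\bl\,,\qquad\norm v^2\le2\norm{A^{-1}}^2\Phi_\bl\,.
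\end{equation}
Since $e^{\zeta J}$ is orthogonal, $\nabla\Phi_\bl$ is bounded and Lipschitz on every cylinder $\R\times\B_R(0)$. The next lemma identifies $\zeta$ with an area swept out by $v$.

\begin{lemma}\label{lem_flow}
The flow of a block exists for all times and satisfies $\dot\zeta=\spr{Jv,\dot v}$. With $C$ independent of the block,
\begin{equation}\label{apriori}
\norm{v(t)}^2+t^m\Phi_\bl(x(t))+\int_0^\infty s\norm{\dot x(s)}^2ds\le C\norm{v_0}^2\,,
\end{equation}
and $t\norm{\dot x(t)}\le C\norm{v_0}$ if $m=2$. The drift exists, and
\begin{equation}\label{tail}
\int_T^\infty|\dot\zeta|\,dt\le C\norm{A^{-1}}\norm{v_0}^2T^{-m/2}\,.
\end{equation}
\end{lemma}
\begin{proof}
For $m=1$, the identity for $\dot\zeta$ is immediate from \eqref{sym}. For $m=2$, \eqref{sym} and $\spr{J\dot v,\dot v}=0$ show that $t^\alpha(\dot\zeta-\spr{Jv,\dot v})$ is constant, hence zero.

For $m=1$, the function $t\Phi_\bl+\frac14\norm v^2$ has derivative $-t\norm{\dot x}^2$. For $m=2$,
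\[
\frac d{dt}\Big(t^2\Phi_\bl+\tfrac12\norm{t\dot x+2(0,v)}^2+(\alpha-3)\norm v^2\Big)=-2t\Phi_\bl-at\norm{\dot x}^2+2t\norm{\dot v}^2\le-(\alpha-3)t\norm{\dot x}^2\,.
\]
This proves the bounds and global existence. Finally, by the Cauchy--Schwarz inequality,
\[
\int_T^\infty\norm v\norm{\dot v}\,dt\le\Big(\int_T^\infty\frac{\norm v^2}t\,dt\Big)^{1/2}\Big(\int_0^\infty t\norm{\dot x}^2dt\Big)^{1/2}\,.
\]
Together with \eqref{sym} and \eqref{apriori}, this gives \eqref{tail}.
\end{proof}

Drifts add up if blocks act on widely separated time scales.

\begin{lemma}\label{lem_add}
For blocks $\bl_i=(J_i,A_i,v_{0,i})$, $i=1,2$, and $\sigma>0$, put
\[
\bl_\sigma:=\big(J_1\oplus J_2,\ A_1\oplus\sigma^{m/2}A_2e^{-\Omega(\bl_1)J_2},\ (v_{0,1},v_{0,2})\big)\,.
\]
Then $\Omega(\bl_\sigma)\to\Omega(\bl_1)+\Omega(\bl_2)$ as $\sigma\to0$.
\end{lemma}
\begin{proof}
Let $(\zeta,v_1,v_2)$ be the flow of $\bl_\sigma$. Then $\zeta=\zeta_1+\zeta_2$ with $\zeta_i(t):=\int_0^t\spr{J_iv_i,\dot v_i}\,ds$. By \eqref{apriori}, $\norm{v_1}\le Ct^{-m/2}$ and $\norm{v_2}\le C(\sigma t)^{-m/2}$, with $C$ independent of $\sigma$. As in the proof of \eqref{tail},
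\begin{equation}\label{tails}
\int_T^\infty|\dot\zeta_1|\,dt+\int_{T/\sigma}^\infty|\dot\zeta_2|\,dt\le CT^{-m/2}\,.
\end{equation}
On bounded time intervals, the flow converges in $C^1$ to that of $\bl_1$, with $v_2$ frozen. Together with \eqref{tails}, this shows that $e_\sigma(s):=\zeta_1(s/\sigma)-\Omega(\bl_1)$ is uniformly bounded for small $\sigma$ and tends to $0$ for each $s\in(0,\infty]$.

Now pass to slow time, $\tilde x(s)=(\tilde\zeta,\tilde v)(s):=(\zeta_2,v_2)(s/\sigma)$. Then $\DD\tilde v=-\nabla_v\Phi_{\bl_2}(\tilde\zeta+e_\sigma,\tilde v)$, and the definition of $\zeta_2$ gives $\DD\tilde\zeta=\spr{J_2\tilde v,\DD\tilde v}$. By \eqref{sym},
\[
\DD\tilde x=-\nabla\Phi_{\bl_2}\big(\tilde x+(e_\sigma,0)\big)\,,
\]
with the initial conditions of $\bl_2$. By \eqref{volt} and Gronwall's lemma, the distance on $[0,T]$ between $\tilde x$ and the flow of $\bl_2$ is at most $C_T\int_0^T|e_\sigma|\,ds$, which tends to $0$. Using \eqref{tails} again, $\zeta_2(\infty)\to\Omega(\bl_2)$. Since $e_\sigma(\infty)\to0$, the claim follows.
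\end{proof}

\begin{proposition}\label{prop_drift}
For all $r,R>0$ there is a block with $\norm{v_0}=r$ and drift larger than $R$.
\end{proposition}
\begin{proof}
Let $J_{ij}:=1/(\pi(i-j))$ for $i\ne j$ and $J_{ii}:=0$, where $1\le i,j\le n$. Hilbert's inequality \cite{HLP} states that $\norm J\le1$. For $0<q<1$, let $A:=\operatorname{diag}(q^{mi/2})$ and $u:=n^{-1/2}(1,\dots,1)$.

Consider the flow of $(J,A,\epsilon u)$ as $\epsilon\to0$. On bounded intervals, $\zeta\to0$. Hence $v/\epsilon$ converges there in $C^1$ to the solution $\bar v$ of $\DD\bar v=-A^2\bar v$ with initial value $u$. By \eqref{tail},
\[
\epsilon^{-2}\Omega(J,A,\epsilon u)\to I:=\int_0^\infty\spr{J\bar v,\dot{\bar v}}\,dt\,.
\]
We have $\bar v_i(t)=n^{-1/2}\chi(q^it)$, where $\DD\chi=-\chi$ and $\chi(0)=1$. For $m=1$, $\chi(t)=e^{-t}$. For $m=2$, $\chi$ is a multiple of $t^{-a/2}$ times the Bessel function of order $a/2$, so $\chi$ and $\chi'$ are $O(t^{-\alpha/2})$. In both cases $\chi$ is bounded, $\chi(\infty)=0$, and $\chi'$ is integrable. Now
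\[
I=\frac1n\sum_{i\ne j}J_{ij}\int_0^\infty\chi(q^{j-i}s)\chi'(s)\,ds\,.
\]
As $q\to0$, the integral tends to $-1$ for $j>i$ and to $0$ for $j<i$. Only one triangle of $J$ survives, and
\[
I\to\frac1{\pi n}\sum_{j>i}\frac1{j-i}\ge\frac{\log n-1}\pi\,.
\]
Fix $n$ and $q$ with $I>R/r^2$. For a large integer $N$, the block $(J,A,rN^{-1/2}u)$ has drift larger than $R/N$. Joining $N$ copies by Lemma~\ref{lem_add}, one at a time, proves the claim.
\end{proof}

We return to discrete time, with $\omega=1$. By a \emph{$j$-modification} of the iteration we mean that, in each of the first $j$ steps, $x_{k+1}-x_0$ is multiplied by some factor in $[0,1]$. The original iteration is the case in which all factors equal $1$.

\begin{lemma}\label{lem_disc}
For every $j\ge1$ there are a block $\bl$ with $0<\norm{v_0}\le2^{-j}$ and a time $T>0$ with the following property. For all small $h>0$, every $j$-modification of the iteration for $F(\zeta,v)=h^{m/2}Ae^{\zeta J}v$, $y=0$ and $x_0=(0,v_0)$ satisfies $\zeta_k>j$ at $k=\bar k:=\lceil T/h\rceil$. If all $\eps_k$ vanish, then $\zeta_k>j$ for every $k\ge\bar k$.
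\end{lemma}
\begin{proof}
\emph{Step 1: the continuum limit} (compare \cite{SBC}). Fix any block and any $T>0$. We claim that, uniformly in the modification, $x_{\bar k}\to x(T)$ as $h\to0$, and that $(x_{\bar k}-x_{\bar k-1})/h\to\dot x(T)$ if $m=2$.

We may replace $\nabla\Phi_\bl$, outside a neighbourhood of $x([0,T+1])$, by a Lipschitz field bounded by some $B$. The uniform convergence proved below shows that this does not affect the iterates for small $h$. Fix $k_1\ge j+3$ such that $k^m\eps_k\le\frac12$ for $k\ge k_1$. The first $k_1$ iterates are $x_0+O(h^m)$. For a large enough $C\ge2B$, induction gives, for $k\ge k_1$,
\[
\norm{x_k-x_{k-1}}\le Ch^mk^{m-1}\,,\qquad\norm{z_k-x_0}\le Ch^mk^m\,,\qquad\norm{x_{k+1}-z_k}\le h^m(B+C/2)\le Ch^m\,.
\]
Thus the linear interpolants of $kh\mapsto x_k$ are uniformly Lipschitz on $[0,T+1]$. Moreover, $z_k-x_{k+1}=h^m(\nabla\Phi_\bl(z_k)+e_k)$ with $\norm{e_k}\le Ck^m\eps_k\to0$. For $m=2$, the numbers $P_k:=\Gamma(k+\alpha-1)/\Gamma(k-1)\sim k^\alpha$ are increasing, and
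\[
\frac{x_k-x_{k-1}}h=O(h)-h\sum_{i=k_1}^{k-1}\frac{P_{i+1}}{P_k}\big(\nabla\Phi_\bl(z_i)+e_i\big)\,.
\]
Along any uniformly convergent subsequence of interpolants, with $kh\to t>0$, this tends to $-\int_0^t(s/t)^\alpha\nabla\Phi_\bl(x(s))\,ds$. So the limit solves \eqref{volt}. For $m=1$, the same follows by summing the steps. The Arzel\`a--Ascoli theorem and uniqueness for \eqref{volt} prove the claim.

By Proposition~\ref{prop_drift}, we can choose a block with $\Omega(\bl)>j+2$ and $\norm{v_0}$ as small as we like. For every large $T$ we then have $\zeta_{\bar k}>j+1$ for small $h$. It remains to show, for $\eps_k=0$, that $\zeta_k$ moves by at most $1$ after step $\bar k$.

\emph{Step 2: the case $m=1$.} If $h\norm A^2\le1$, then \eqref{sym} gives $\norm{v_{k+1}}^2\le\norm{v_k}^2-2h\Phi_\bl(x_k)$. Also $|\partial_\zeta\Phi_\bl|\le2\norm A\norm{A^{-1}}\Phi_\bl$. Hence
\[
\sum_{k\ge\bar k}|\zeta_{k+1}-\zeta_k|\le\norm A\norm{A^{-1}}\norm{v_{\bar k}}^2\,.
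\]
This is less than $1$ for large $T$ and small $h$, because $v(T)\to0$.

\emph{Step 3: the case $m=2$.} We use Lemma~\ref{lem_E} with $\beta=\delta=0$, $\ell=\frac12$, $V(\zeta,v):=(0,v)$, and with $\kappa,\gamma$ fixed in terms of $\alpha$. Constants $C$ now depend only on $\alpha$. The field $V$ is an orthogonal projection, so it satisfies \eqref{H1}. The second part of \eqref{H2} follows from \eqref{sym}.

By Step 1 and Lemma~\ref{lem_flow}, $\E_{\bar k}\le C\norm{v_0}^2$ for small $h$. As long as $\E_k\le\E_{\bar k}$, we have $t_kr_k+\norm{p_k}+\norm{V_k}\le C\norm{v_0}$. Then $x_k$, $z_k$ and $x_{k+1}$ lie in a fixed cylinder, on which $\norm{F'}$ and the Lipschitz constants of $F'$ and $\nabla\Phi^0$ are $O(h)$. So, for small $h$, Lemma~\ref{lem_E} applies at such an index $k\ge\bar k$.

For these indices, $t_k^2f(x_k)\ge T^2\Phi_\bl(x_k)$ and $\norm{V_k}^2\le2\norm{A^{-1}}^2\Phi_\bl(x_k)$. Hence the right-hand side of \eqref{Eineq} is nonpositive if $T$ is large. By induction, $\E_k\le(t_{\bar k}/t_k)^\kappa\E_{\bar k}$ for all $k\ge\bar k$, and
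\[
\sum_{k>\bar k}\norm{x_k-x_{k-1}}=\sum_{k>\bar k}\frac{\norm{p_k}}{t_k}\le C\norm{v_0}\,.
\]
It suffices to have chosen $\norm{v_0}\le1/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_div}]
After scaling $K$, we may assume $\omega=1$. Take blocks $(J_j,A_j,v_{0,j})$ of size $n_j$, and numbers $T_j$ and $h_j$, from Lemma~\ref{lem_disc}. Choose $h_j$ so small that the indices $k_j:=\lceil T_j/h_j\rceil$ increase strictly. Identify $\ell^2$ with $\bigoplus_j(\R\times\R^{n_j})$, and define
\[
c(x):=\big(\zeta^{(j)},e^{\zeta^{(j)}J_j}v^{(j)}\big)_j\,,\qquad K:=\bigoplus_jK_j\,,\qquad K_j:=\nu_j\oplus h_j^{m/2}A_j\,.
\]
The map $c$ preserves norms. Its homogeneous term of degree $l+1$ is bounded by $\norm x^{l+1}/l!$, also for complex $x$. Thus it is analytic, with derivatives bounded on bounded sets. Its inverse is obtained by replacing $J_j$ with $-J_j$.

The iteration for $F=K\circ c$ decouples into the summands. Start the $j$-th summand at $(0,v_{0,j})$. For $\nu_j=0$, Lemma~\ref{lem_disc} gives, for all $j$-modifications,
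\begin{equation}\label{window}
\zeta^{(j)}_k>j\quad\text{for }k=k_j\,,\quad\text{and for }k_j\le k\le k_{j+1}\text{ if all }\eps_k\text{ vanish}\,.
\end{equation}
These are finitely many strict inequalities, and the factors range over a compact set. So they persist for small $\nu_j>0$. With $h_j$ and $\nu_j$ small enough, $K$ is injective, compact and of arbitrarily small norm.

Let $\mathcal A$ be the set of all $x_0$ whose $j$-th component equals $(0,v_{0,j})$ for all large $j$. It is dense, and by \eqref{window} the iterates are unbounded for $x_0\in\mathcal A$. The sets $\{x_0:\sup_k\norm{x_k}>n\}$ are open, which proves (a).

Now let $\eps_k=0$ and $x_0\in\mathcal A$. Then \eqref{window} gives $\norm{x_k}\to\infty$. For fixed $k$, the $j$-th component of $x_k-x_0$ is $O(\norm{K_j}^2\norm{v_{0,j}})$ as $j\to\infty$. Hence $x_k\ne0$, and (b) follows.

For (c), suppose that the projected iterates converge to $0$, an interior point of $\B_R(x_0)$. Then the projection acts only finitely often, and each time it multiplies $x_{k+1}-x_0$ by a factor in $[0,1]$. For large $j$, the $j$-th summand therefore follows a $j$-modification. Now \eqref{window} contradicts the boundedness of the iterates.
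\end{proof}

Smoothness of the solution does not prevent divergence.

\begin{corollary}\label{cor_source}
Consider Landweber iteration or Nesterov's method with $\alpha>3$, with $\eps_k=0$ and $\omega=1$. There is an operator $\tilde F=\tilde K\circ\tilde c$, with $\tilde c$ an analytic diffeomorphism, $\tilde K$ compact and injective, $\tilde F(0)=0$ and $\norm{\tilde F'(0)}=1$, with the following property. For a leading singular vector $e$ of $\tilde F'(0)$, the data $y=0$ and each initial guess $x_0=e/n$, $n\ge1$, we have $\norm{x_k}\to\infty$.
\end{corollary}
\begin{proof}
For each $n$, take an operator $F_n$ from the preceding proof whose linear factor has norm at most $2^{-n}$, and a point $u_n$ in its set $\mathcal A$ with $\norm{u_n}\le2^{-n}$. Let $F:=\bigoplus_nF_n$ and $u:=(n^2u_n)_n$. Put
\[
\tilde F(s,x):=\big(s\exp(-\spr{u,x}),F(x)\big)\,,\qquad e:=(1,0)\,.
\]
This operator has the stated form. The first step takes $e/n$ to $(0,u/n^2)$, whose $n$-th summand is $u_n$. The momentum coefficient vanishes at $k=1$, so $s$ remains $0$ from then on. The $n$-th summand thus follows the iteration for $F_n$ started at $u_n$, modified by the factor $0$ in the first step. By \eqref{window}, its norm tends to infinity.
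\end{proof}

\section{Example Problems}

The divergent operators above were built for the purpose, and we do not know whether the unmodified methods diverge for the problems below. Each of these problems has the form \eqref{Kc}, up to an additive constant, with analytic $c$. So items 1 and 2 of Assumption~\ref{ass} hold, with $\mathcal U$ the preimage of a small ball, and our convergence results for \eqref{it} apply.

\subsection{Example 1 - Impedance Tomography of a Layered Medium}

Let the conductivity $\sigma$ of a half-space depend only on the depth $s>0$. We seek $q:=\sigma'/(2\sigma)$ in $\X:=L^2((0,\infty),(1+s)^2ds)$, and we assume that $\norm q$ is small. At horizontal frequency $\nu>0$, the potential is the decaying solution of $(\sigma u')'=\nu^2\sigma u$. The function $R:=(\nu u+u')/(\nu u-u')$ satisfies $|R|<1$ and $R'=2\nu R+q(1-R^2)$. Hence
\begin{equation}\label{ricc}
R(s,\nu)=-\int_s^\infty e^{-2\nu(t-s)}q(t)\big(1-R(t,\nu)^2\big)\,dt\,.
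\end{equation}
Given $\sigma(0)$, the Dirichlet-to-Neumann map is equivalent to $F(q):=R(0,\cdot)$, which we measure in $L^2(0,\infty)$.

In the spirit of Simon's $A$-amplitude \cite{Sim}, we write $R(s,\nu)=\int_s^\infty e^{-2\nu(t-s)}a_s(t)\,dt$. This solves \eqref{ricc} if
\[
a_s=-q\mathbf 1_{(s,\infty)}+\int_s^\infty q(t)\,(a_t*a_t)(\cdot+t)\,dt\,.
\]
In $\X$ we have $\norm f_{L^1}\le\norm f$ and $\norm{f*g}\le2\norm f\norm g$, and left shifts are contractions. So this is a continuous polynomial equation in the Banach space of bounded continuous families $s\mapsto a_s\in\X$ with $\operatorname{supp}a_s\subset[s,\infty)$. The implicit function theorem gives a small solution, analytic in $q$ near $0$, and $c(q):=a_0=-q+O(\norm q^3)$. For $\norm q<\frac12$, equation \eqref{ricc} has at most one solution with $|R|\le1$. Therefore $F=K\circ c$ near $0$, where $K$ is the Laplace transform evaluated at $2\nu$.

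\subsection{Example 2 - Auto-Convolution with a Detector}

Let $\X=H^1(0,1)$ and $(x*x)(s):=\int_0^sx(s-t)x(t)\,dt$. Consider $F(x):=P(x*x)$ with any bounded linear operator $P:L^2(0,1)\to\Y$, for instance a blur. Then $F=K\circ c$, where $K$ is integration followed by $P$, and $c(x):=(x*x)'=x(0)x+x'*x$ is a bounded quadratic map on $\X$. The equation $c'(x)h=g$ is equivalent to
\[
2x(0)h(0)=g(0)\,,\qquad 2x(0)h'+2x'*h'=g'-2h(0)x'\,.
\]
If $x(0)\ne0$, the second equation is a Volterra equation of the second kind for $h'$, so the system is uniquely solvable. Hence $c$ is a local diffeomorphism at every $x_*$ with $x_*(0)\ne0$.

\subsection{Further Examples}

Consider the identification of $q\in L^2(\Omega)$ in $-\Delta u+qu=f$, with fixed boundary conditions, on a smooth bounded domain of dimension at most three. Suppose that the boundary value problem is uniquely solvable at $q_*$ and that $u(q_*)$ is bounded away from zero. As observed in \cite{Kal22}, the map $c(q):=(q-q_*)u(q)/u(q_*)$ satisfies
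\[
u(q)-u(q_*)=-(-\Delta+q_*)^{-1}\big[u(q_*)c(q)\big]\,.
\]
It is analytic near $q_*$, and $c'(q_*)=I$. Our results therefore cover every bounded linear observation of $u\in H^2(\Omega)$, including boundary measurements, and they give convergence to the minimum-norm solution when $q_*$ is not identifiable. They do not cover the formulations of multidimensional impedance tomography in \cite{Kal22,Kal24}, which enlarge the parameter space and add a penalty to restore uniqueness.

\end{document}
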